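\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbf R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\done}{\hfill$\square$\medskip}
\def\Sh{\mathop{\rm Sh}\nolimits}
\def\diag{\mathop{\rm diag}\nolimits}

\begin{document}

\title{Small-time shapes of reachable sets of controllable linear systems
via Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goncharova and Ovseevich showed that, for a controllable linear system with
controls in a symmetric convex body, the shape of the reachable set at time
$T$ converges at the rate $O(T)$ as $T\to0$. We give a short proof that uses
neither a normal form nor a filtration. The set is written in the basis formed
by the endpoints of suitably chosen controls, and convergence follows from
Cramer's rule. The proof covers autonomous systems under the Kalman condition
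and smooth non-autonomous systems under a Lie rank condition.
\end{abstract}

\begin{keywords}
Linear control system, reachable sets, Banach--Mazur distance.
\end{keywords}

\begin{AMS}
93B03, 34H05
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{SHAPES OF REACHABLE SETS}{SHAPES OF REACHABLE SETS}

\section{Problem statement}
Let $U\subset\R^m$ be a convex body symmetric about the origin, and let
$\D(T)$ consist of the states to which the system
\begin{equation}\label{syst}
\dot x=Ax+Bu,\quad x(0)=0,\quad x\in\R^n,\quad u\in U,
\end{equation}
can be steered at time $T$ by a measurable control. As $T\to0$, this reachable
set shrinks to a point, usually at different speeds in different directions.
For the system $\dot x_1=x_2$, $\dot x_2=u$, $|u|\le1$, for example, we have
$\D(T)=\diag(T^2,T)\,\D(1)$, so a linear map undoes the collapse exactly.
Goncharova and Ovseevich \cite{GO} found that under a rank condition a linear
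map always undoes it up to a relative error $O(T)$. The corresponding problem
for $T\to\infty$ goes back to \cite{ovs}.

Two arguments are outlined in \cite{GO}. The autonomous one estimates the
effect of a feedback on $\D(T)$ and then invokes the Brunovsky classification
\cite{Brun}. The non-autonomous one studies a filtration of the dual space.
Filtrations and dilations adapted to them are also the usual tools for the
closely related asymptotics of fast controls and Gramians
\cite{Seid,SY,LP,TZ}. A proof of this kind constructs adapted coordinates,
assigns a power of $T$ to each of them, shows that the rescaled system
converges, and checks that the limit is non-degenerate.

In this paper we prove both theorems of \cite{GO} without these steps. The
coordinates are supplied by $n$ points of $\D(T)$ itself, whose determinant
vanishes at $T=0$ to the least possible order. Convergence then follows from
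Cramer's rule, and the limit cannot degenerate because it contains the
coordinate vectors.

\section{Shapes of reachable sets}
We keep the terminology of \cite{ovs,GO}. A \emph{body} will be a compact
convex set that is symmetric about the origin and has non-empty interior. The
Banach--Mazur distance between bodies in $\R^n$ is
$$
\rho(\Omega_1,\Omega_2)=\inf\{\log(\lambda\mu):\ \lambda,\mu\ge1,\
\Omega_1\subset\lambda\Omega_2,\ \Omega_2\subset\mu\Omega_1\}.
$$
It does not change when the same invertible matrix is applied to both bodies.
The \emph{shape} $\Sh\Omega$ is the class of all bodies $g\Omega$ with
$\det g\ne0$, and
$\rho(\Sh\Omega_1,\Sh\Omega_2)=\inf_g\rho(\Omega_1,g\Omega_2)$.

Admissible controls form a closed, bounded, convex and symmetric subset of
$L^2$, which is therefore weakly compact. The endpoint is a continuous linear
function of the control. Hence reachable sets are compact, convex and
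symmetric.

\section{Main result: Autonomous case}
Let $A$, $B$ and $U$ be constant.

\begin{theorem}\label{thmain}
Suppose that the Kalman condition holds, that is, the columns of
$B,AB,\dots,A^{n-1}B$ span $\R^n$. Then there is a shape $\Sh_0$ such that
$\rho(\Sh\D(T),\Sh_0)=O(T)$ as $T\to0$.
\end{theorem}

We shall regard $\D(T)$ as the section at time $T$ of a family of smooth
curves. The following lemma about such families involves no control theory.

\begin{lemma}\label{curves}
Let $x_u:[0,1]\to\R^n$ be $C^\infty$ curves, indexed by the elements $u$ of a
set $\UU$, such that each section $K(T)=\{x_u(T):u\in\UU\}$ is compact, convex
and symmetric about the origin. Suppose that
\begin{itemize}
\item[{\rm(i)}] for each $k\ge0$, the derivative $x_u^{(k)}(T)$ is bounded
uniformly in $u$ and $T$;
\item[{\rm(ii)}] at least one of the determinants
$\det(x_{u_1}(T),\dots,x_{u_n}(T))$, where $u_1,\dots,u_n\in\UU$, has a
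non-zero Taylor series at $T=0$.
\end{itemize}
Then $K(T)$ is a body for small $T>0$, and there are a body $\Omega$ and
invertible matrices $C(T)$ such that $\rho(K(T),C(T)\Omega)=O(T)$ as $T\to0$.
\end{lemma}

{\it Proof}.
Let $N$ be the least order of vanishing at $T=0$ among all the determinants in
(ii), and let it be attained at $v_1,\dots,v_n\in\UU$. By (i), the derivatives
of orders $N$ and $N+1$ of all these determinants have a common bound. Thus
Taylor's formula gives
\begin{equation}\label{taylor}
\det(x_{u_1}(T),\dots,x_{u_n}(T))=T^N\bigl(a(u_1,\dots,u_n)+O(T)\bigr)
\end{equation}
uniformly in $u_1,\dots,u_n$, where the function $a$ is bounded and
$a(v_1,\dots,v_n)\ne0$. In particular, the matrix
$$
C(T)=(x_{v_1}(T),\dots,x_{v_n}(T))
$$
is invertible for small $T>0$. By Cramer's rule, each coordinate of
$C(T)^{-1}x_u(T)$ is a determinant of the form (\ref{taylor}) divided by
$\det C(T)$. The factor $T^N$ cancels, and we obtain, uniformly in $u$,
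\begin{equation}\label{cramer}
C(T)^{-1}x_u(T)=y_u+O(T),\qquad
(y_u)_i=\frac{a(v_1,\dots,v_{i-1},u,v_{i+1},\dots,v_n)}{a(v_1,\dots,v_n)}.
\end{equation}

Put $\Omega_T=C(T)^{-1}K(T)$, and let $\Omega$ be the closure of the bounded
set $\{y_u:u\in\UU\}$. By (\ref{cramer}), the Hausdorff distance between
$\Omega_T$ and $\Omega$ in the $\ell^1$ norm is at most $cT$ for a constant
$c$. So $\Omega$ is convex and symmetric, being a limit of such sets. Both
$\Omega_T$ and $\Omega$ contain the coordinate vectors
$e_i=C(T)^{-1}x_{v_i}(T)=y_{v_i}$. Hence both contain the unit $\ell^1$ ball
$Q$, which is the convex hull of the vectors $\pm e_i$. They are therefore
bodies, and
$$
\Omega_T\subset\Omega+cTQ\subset(1+cT)\Omega,\qquad
\Omega\subset\Omega_T+cTQ\subset(1+cT)\Omega_T.
$$
This yields $\rho(K(T),C(T)\Omega)=\rho(\Omega_T,\Omega)\le2cT$.
\done

{\it Proof of Theorem}~\ref{thmain}.
Let $\UU$ be the set of measurable functions $u:[0,1]\to U$. The control
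$u(t/T)$ on $[0,T]$ steers system (\ref{syst}) to the point
$$
x_u(T)=\int_0^1 Te^{T(1-s)A}Bu(s)\,ds,
$$
so that $K(T)=\D(T)$. Since $U$ is bounded, $x_u$ is an entire function of
$T$, and differentiation under the integral sign gives (i).

The vectors $x_u(1)$ span $\R^n$. Indeed, if a row vector $\xi$ annihilates
them all, then $\xi e^{tA}B=0$ on $[0,1]$, so $\xi A^kB=0$ for all $k$, and
$\xi=0$ by the Kalman condition. Thus one of the determinants in (ii) is
non-zero at $T=1$. Being entire, it has a non-zero Taylor series at $T=0$.
Lemma~\ref{curves} now proves the theorem, with $\Sh_0=\Sh\Omega$.
\done

The choice of basis in the lemma adapts two classical devices. In the proof of
Auerbach's lemma (see \cite{Taylor}), one picks $n$ points of a body with the
largest determinant and bounds the coordinates of all other points by Cramer's
rule. To extend a meromorphic curve in a Grassmannian across a puncture, one
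divides by a Pl\"ucker coordinate of least order. Rescaling time to the unit
interval is also standard; see, e.g., \cite{GusOs}. Our argument describes the
limit by formula (\ref{cramer}), whereas \cite{GO} describes it through the
Brunovsky system.

\section{Non-autonomous case}
Now let $A$, $B$ and $U$ be $C^\infty$ functions of $t\ge0$. For the bodies
$U(t)$ we take this to mean that the support function is smooth in $t$,
uniformly on the unit sphere. We shall use only the consequence that the
Hausdorff distance between $U(t)$ and $U(0)$ is $O(t)$.

On the space of pairs $(\tau,x)$, take the vector fields $X=(1,A(\tau)x)$ and
$(0,B(\tau)w)$, $w\in\R^m$. Let $\mathcal L$ be the Lie algebra they generate,
and $\mathcal L(\tau,x)$ the space of its values at $(\tau,x)$. The hypothesis
of \cite{GO} is that $\dim\mathcal L(\tau,x)=n+1$ everywhere. It is enough to
require this at the origin.

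\begin{theorem}\label{thmain2}
Suppose that $A$, $B$ and $U$ are smooth in the above sense and that
$\dim\mathcal L(0,0)=n+1$. Then $\D(T)$ is a body for small $T>0$, and there
is a shape $\Sh_0$ such that $\rho(\Sh\D(T),\Sh_0)=O(T)$ as $T\to0$.
\end{theorem}

{\it Proof}.
On the unit sphere, the support function of $U(0)$ is bounded away from zero
and differs from that of $U(t)$ by $O(t)$. Hence
$(1-cT)U(0)\subset U(t)\subset(1+cT)U(0)$ for a constant $c$, small $T$ and
$0\le t\le T$. By linearity,
$$
(1-cT)K(T)\subset\D(T)\subset(1+cT)K(T),
$$
where $K(T)$ is the reachable set under the constant constraint $u\in U(0)$.
So it suffices to apply Lemma~\ref{curves} to $K(T)$.

Let $\dot\Phi=A\Phi$, $\Phi(0)=I$, and put $G=\Phi^{-1}B$. Then $K(T)$ consists
of the points
$$
x_u(T)=T\Phi(T)\int_0^1G(Ts)u(s)\,ds,
$$
where $u:[0,1]\to U(0)$ is measurable. Condition (i) holds because $\Phi$ and
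$G$ are smooth and $U(0)$ is bounded.

To verify (ii), consider the fields $Y_{k,w}=(0,\Phi(\tau)G^{(k)}(\tau)w)$.
They commute with each other, and $Y_{0,w}=(0,B(\tau)w)$. The identity
$[X,(0,b(\tau))]=(0,\dot b-Ab)$ gives $[X,Y_{k,w}]=Y_{k+1,w}$. Thus
$\mathcal L$ is the linear span of $X$ and the $Y_{k,w}$, and the hypothesis
provides a basis of $\R^n$ of the form
$$
b_i=G^{(k_i)}(0)w_i,\qquad i=1,\dots,n.
$$
Any such basis will do. Let $p_k$ be the Legendre polynomial of degree $k$ on
$[0,1]$, so that $\int_0^1s^jp_k(s)\,ds=0$ for $j<k$, normalized by
$\int_0^1s^kp_k(s)\,ds=k!$. For a small fixed $\varepsilon>0$, the controls
$u_i(s)=\varepsilon p_{k_i}(s)w_i$ take values in $U(0)$. Taylor's formula for
$G$ gives $x_{u_i}(T)=\varepsilon T^{k_i+1}(b_i+O(T))$, whence
$$
\det(x_{u_1}(T),\dots,x_{u_n}(T))
=\varepsilon^nT^{n+k_1+\dots+k_n}\bigl(\det(b_1,\dots,b_n)+O(T)\bigr).
$$
This determinant vanishes to finite order, which is (ii).
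\done

The passage from $B$ to $G$ is the reduction to $A=0$ used in \cite{GO}. The
spanning condition on the derivatives of $G$ is the classical rank condition
for time-varying systems \cite{SM}, and controls with vanishing moments are a
familiar way to move in the directions $b_i$.

Integral constraints, which are the subject of \cite{GO2}, can be treated by
the same lemma. Replace $u\in U$ by $\int_0^T|u|^p\,dt\le1$, where
$1<p<\infty$, and let $\UU$ be the unit ball of $L^p([0,1];\R^m)$. This ball
is weakly compact and bounded in $L^1$, and the reachable set is
$T^{-1/p}K(T)$. Conditions (i) and (ii) are checked as above, so both theorems
remain true under the same assumptions on $A$ and $B$.

\end{document}
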